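# Softmax Walks Find Nearest Neighbors in Sublinear Time under Dynamic Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishra, Naamad, Wagner and Zhang modeled graph-based approximate nearest neighbor search (ANN) by a *softmax walk*, and used its hitting times to design a deletion algorithm. Their analysis does not show that the walk finds a near neighbor, or that a sparse graph suffices. We prove both, for arbitrary high-dimensional data under insertions and deletions.

Fix $c>1$ and any softmax parameter, and let $\rho=(2c^2-1)/c^4$. For $n$ points in the unit ball of dimension $n^{o(1)}$, we maintain an unweighted directed graph on exactly the current points, with $n^{1+o(1)}$ edges and $n^{o(1)}$ expected amortized update time. With high probability, for every query and from every start, the walk hits a $c$-approximate nearest neighbor, up to additive error $n^{-o(1)}$, in $n^{\rho+o(1)}$ expected steps. This is the exponent of data-dependent hashing with near-linear space, although the walk consults no hash table and remembers only its current vertex. We also bound the hitting time of each exact neighbor, and remove the additive error by letting the softmax parameter depend on the vertex.

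## 1 Introduction

In the $c$-approximate nearest neighbor problem, we preprocess a set $P\subset\mathbb R^d$ of $n$ points so that, for a query $q$, we can find $x\in P$ with $\|q-x\|\le c\min_{p\in P}\|q-p\|$. Graph indexes such as HNSW [MY20] do this by walking on a graph over $P$. One would like such an index to have high recall, low query time, fast deletions and little memory at once.

Mishra, Naamad, Wagner and Zhang [MNWZ25] approached this goal through random walks. Their softmax walk moves to a neighbor $v$ with probability proportional to $\exp(-r^2\|q-v\|^2)$. Their deletion algorithm replaces a vertex by a sparsified clique, with the aim of preserving hitting times. As they point out, their bound needs at least as many samples as the clique has edges, and it does not imply that the search reaches the right answer. This leaves a basic question:

> *Is there a sparse graph on the data in which the softmax walk quickly hits the near neighbors of every query, and can it be maintained under deletions?*

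**Our results.** The answer is yes, with no assumption on the distribution or the intrinsic dimension of the data.

**Theorem 1.1** (Informal version of Theorem 4.1). *Fix $c>1$ and $r>0$, let $\rho=(2c^2-1)/c^4$, and let $d,1/\delta\le n^{o(1)}$. For data and queries in the unit ball, a graph on $P$ with $n^{1+o(1)}$ edges can be maintained in $n^{o(1)}$ time per update so that, for every query $q$, every start and every $p\in P$, the softmax walk hits*

- *some point within distance $c\|q-p\|+\delta$ of $q$ in $n^{\rho+o(1)}$ expected steps, and*
- *the point $p$ itself in $n^{\rho+o(1)}k^{1-\rho}$ expected steps, where $k$ is the number of such points.*

The first bound solves ANN. The second is a recall guarantee for the exact top neighbors. The exponent is below $1$ for all $c>1$, equals $7/16$ at $c=2$, and is at most $2/c^2$. The graph serves all queries simultaneously, so queries may be chosen after seeing it. Deleted points leave no tombstones.

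We prove two variants. If each vertex has its own $r$, the additive error disappears and the aspect ratio may be as large as $2^{n^{o(1)}}$ (Theorem 4.4). If each fixed query only needs to succeed with probability $1-o(1)$, then out-degree two is enough for a static dataset and a suitably small $r$ (Theorem 4.5).

**Table 1: Guarantees for graph-based search.**

| Work | Data | Queries | Vertices | Search cost |
|---|---|---|---|---|
| [Laa18] | random | planted | $P$ | exponent above $1/2$ |
| [IX23] | arbitrary | arbitrary | $P$ | exponential in doubling dimension |
| [DDD+26] | arbitrary | arbitrary | $P$ and Steiner points | sublinear |
| [CDM+26] | arbitrary | $q\in P$ | $P$ | $O(d\log n)$ |
| Theorem 1.1 | arbitrary, dynamic | arbitrary | $P$ | $n^{\rho+o(1)}$ |

These results are asymptotic, and the $n^{o(1)}$ factors are large. Our graph is a new construction, so we make no claim about HNSW or the deletion algorithm of [MNWZ25].

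## 2 Related Work

**Graph-based Nearest Neighbor Search.** Guarantees for greedy search are known for random data [Laa18, PS20, Lu26] and for small doubling dimension [IX23, GHSV26]. In dimension $O(\log n)$, a graph on which greedy search reaches every data point from every start can need average degree $n^{1/2-\varepsilon}$ [DGM+24]. Laarhoven [Laa18] conjectured that graph methods are inherently worse than hashing when the nearest neighbor is unusually close, and asked for faster updates. Theorem 1.1 closes this gap at near-linear space, for a walk that may move away from the query.

The closest results are those of Daliri et al. [DDD+26] and Conroy et al. [CDM+26]. The former obtain sublinear ANN by adding Steiner points to the graph. The latter use only data points and out-degree two, and their "opportunistic" greedy search reaches any $q\in P$ in $O(d\log n)$ steps. They ask whether recursive partitioning also gives ANN guarantees for $q\notin P$. We obtain such guarantees with the softmax walk in place of their search rule.

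**Hashing and Localization.** The exponent $\rho$ is the near-linear-space end of the tradeoff of Andoni, Laarhoven, Razenshteyn and Waingarten [ALRW17], and is optimal in their model of hashing. Their construction combines asymmetric filters (see also [BDGL16]) with the cluster decomposition of [AR15]. We derive the same exponent differently, in a form that a walk can evaluate. Our reweighting process adapts stochastic localization [Eld13, CE22], and freezing its weights is an idea from sticky Brownian rounding [ABG+20]. Updates use the logarithmic method [BS80] and partial rebuilding [Ove83].

## 3 Preliminaries

**Softmax Walks.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Given a directed graph on $P\subset\mathbb B$ and a query $q\in\mathbb B$, the softmax walk of [MNWZ25] is the Markov chain
$$\Pr[u\to v]=\frac{\exp(-r^2\|q-v\|^2)}{\sum_{w\in N_{\rm out}(u)}\exp(-r^2\|q-w\|^2)},\qquad v\in N_{\rm out}(u).$$
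The walk does not stop at local minima. We write $h_q(u,X)$ for the expected number of steps from $u$ until it visits the set $X$. Each transition probability is within a factor $R=e^{4r^2}$ of $1/|N_{\rm out}(u)|$.

If $h_q(u,X)\le T$ for all $u$, a walk of $2jT$ steps misses $X$ with probability at most $2^{-j}$. The search algorithm returns the closest points it has visited.

**Updates.** The set $P$ starts empty and never has more than $n$ points. The update sequence is fixed independently of our random choices. We use exact real arithmetic, including eigendecomposition at cost $\mathrm{poly}(d)$.

**Parameters.** Fix $c>1$ and $r>0$, on which implicit constants may depend, and let $\delta\in(0,1]$. Since $n$ is only an upper bound, we may assume it is large. Set
$$\alpha=1-c^{-2},\quad \rho=1-\alpha^2,\quad \eta=(\ln n)^{-1/4},\quad \ell=\eta^{-3},\quad t=(\alpha^2-12\eta)\ell,$$
$$\sigma=\frac{\delta}{4c},\quad \tau=\sigma^2e^{-2\ell},\quad \kappa=\frac{\delta^2}{64c^2},\quad \lambda=\frac{\kappa^2}{2d}.$$
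A quantity is *mild* if it is at most $(d/\delta)^{O(1)}\exp(O(\ln^{3/4}n))$. The exponent of $d/\delta$ is always an absolute constant.

## 4 `SoftTree`: Fast Hitting via Filters Evaluated by the Walk

For $p\in P$, let $A(q,p)=\{x\in P:\|q-x\|\le c\|q-p\|+\delta\}$.

**Theorem 4.1.** *There is a mild $\Gamma$ and an algorithm that maintains an unweighted directed graph with vertex set $P$ such that:*

1. *The graph has $O(|P|\,d\log(n/\delta))$ edges and out-degree at most $\Gamma$.*
2. *Insertions and deletions take expected amortized time $\Gamma$.*
3. *At any fixed time, with probability at least $1-1/n$, for all $q\in\mathbb B$ and all $u,p\in P$,*
$$h_q(u,A(q,p))\le\Gamma n^\rho\qquad\text{and}\qquad h_q(u,\{p\})\le\Gamma n^\rho|A(q,p)|^{1-\rho}.$$

The proof is in Appendix D. We build trees of filters and then make the walk evaluate them.

**Filters.** A filter is a small set $C$ together with a score $\varphi$. A fixed query rarely scores high, but a query close to a point of $C$ almost always does.

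**Lemma 4.2.** *Let $S\subset\mathbb B$ with $|S|\ge e^{2\ell}$. In expected time $|S|$ times a mild factor, one can sample $C\subset S$ and a mild number $m$ of affine functions $z_1,\dots,z_m$, with gradients of norm at most $1$ and $|z_i(y)|\le\eta$ for $\|y\|\le3$. Define*
$$\varphi(y)=\max_{0\le j\le m}\sum_{i\le j}\ln(1+z_i(y)).$$
*Then the following hold for every fixed $y$ with $\|y\|\le3$.*

- *(a) Always, $\frac\eta8e^{-\ell}|S|\le|C|\le e^{-\ell}|S|$.*
- *(b) $\Pr[\varphi(y)\ge t-2]\le\pi:=\frac8\eta e^{2-t}$.*
- *(c) If $p\in S$ and at most $\tau|S|$ points $x\in S$ satisfy $\|y-x\|^2<c^2(\|y-p\|^2+\sigma^2)$, then $\Pr[p\in C,\ \varphi(y)<t]\le\frac{16}\eta e^{-\ell-1/\eta}$.*

The proof is in Appendix B.

**Trees.** Each node has a set $S$, fixed when it is built, and a *live set* $S^\circ\subseteq S$ of points not deleted since. The node is a leaf if $|S|\le B$, for a mild $B$ chosen below.

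At an internal node, let $o$ and $\Sigma$ be the mean and covariance of $S$. Let $H$ be the affine space through $o$ spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$. The mean squared distance from $S$ to $H$ is at most $d\lambda=\kappa^2/2$. So the set $S'$ of points within $\kappa$ of $H$ contains at least half of $S$. We apply Lemma 4.2 to $S'$. The *accept child* receives $C$ and the *reject child* receives $S\setminus C$.

By (a), a path has at most $D=\lceil16\eta^{-5}e^\ell\rceil$ internal nodes, and a path descending from $S$ has at most $\ell^{-1}\ln|S|$ accept edges. At each node we write $q'$ for the projection of $q$ onto $H$, so $\|q'\|\le3$.

**From Filters to Walks.** The walk cannot compute inner products. It can only move to data points, and each move erases where it came from. However, each move is biased by the query, and these biases can be accumulated over random points of $S^\circ$.

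A *gadget* is an acyclic directed graph with one entry and some exits, whose vertices are labeled by points. The walk on it uses the labels.

**Lemma 4.3.** *Let $\ln(1/\zeta)$ be mild. There is $\theta\le\tau/4$, with $1/\theta$ mild, such that the following holds at any internal node with $|S^\circ|\ge(1-\theta)|S|$. One can sample in mild time a gadget of mild size, labeled by independent uniform points of $S^\circ$, with exits YES and NO. For each $q\in\mathbb B$, except with probability $\zeta$ over the gadget and the walk, the walk exits at YES if $\varphi(q')\ge t$ and at NO if $\varphi(q')<t-2$.*

The proof is in Appendix C. No particular point is essential to this gadget, which is what makes deletions cheap.

**The Graph.** Let $Q\subset\mathbb B$ be an $\varepsilon_0$-net of size at most $(3/\varepsilon_0)^d$, where $\varepsilon_0=\delta/(2(c+1)n)$. It is used only in the analysis. Set
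$$K=\lceil\log_2(n^3(3/\varepsilon_0)^d)\rceil,\qquad \zeta=2^{-K}/(8D),\qquad W=\lceil D\pi/\eta\rceil\le D.$$

An *$N$-coin* is a vertex with $N$ new out-neighbors. One of them leads to the accept child and the others lead to the reject child. The *module* of an internal node consists of

- the gadget of Lemma 4.3;
- a $\lceil4RW\rceil$-coin after YES and a $\lceil4RD\rceil$-coin after NO;
- one *leaf vertex* for each child that is a leaf.

An edge to a child goes to the entry of its module, or to its leaf vertex. Let $M$ be a mild bound on the number of vertices of a module, and set $B=\lceil(KDM/\tau)^2\rceil$.

We partition $P$ into $O(\log n)$ blocks, each with $K$ independent trees. On insertion, a point receives a random priority and a uniform color. The colors are $0$ and the $KD$ pairs (tree index, depth). The module of a node at depth $i$ in tree $j$ takes its vertices from a random $M$-tuple of distinct points of $S^\circ$ of color $(j,i)$. Thus modules are disjoint.

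The *source* is the live point of color $0$ with least priority. The remaining edges are as follows.

- The source points to the top module of every tree. If a tree is a single leaf, the source points to its live points.
- A leaf vertex points to the source and to all live points of its leaf.
- Every other point outside the modules points to the source.

If $|P|\le B$, or color $0$ is absent, or some node has fewer than $M$ live points of its color, we use a directed cycle on $P$ instead.

**Algorithm 1** `SoftTree` updates

```
procedure Insert(x)                                  // the j-th insertion
    i ← largest integer at most ⌈log₂ n⌉ such that 2^i divides j
    merge x and the live points of blocks 0,…,i into block i
    build K trees on block i and draw their modules

procedure Delete(x)
    for each tree of the block of x do
        remove x from the live sets on its path
        if an internal node on the path has |S°| < (1−θ)|S| then
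            rebuild the subtree of the highest such node from its live set
        redraw the modules on the path and in the rebuilt subtree
```

**Extensions.** The experiments of [MNWZ25] adapt $r$ to the local distance scale. Storing one value of $r$ per vertex is enough to remove the additive error.

**Theorem 4.4.** *Fix $c'>c$. Suppose distinct data points are at distance at least $1/\Delta$, where $\Delta\ge2$ and $d,\log\Delta\le n^{o(1)}$. Allow each vertex $u$ its own query-independent parameter $r_u\ge0$. Then Theorem 4.1 holds with $\Gamma=n^{o(1)}$, with $n^{o(1)}|P|$ edges, and with $A(q,p)=\{x\in P:\|q-x\|\le c'\|q-p\|\}$.*

**Theorem 4.5.** *For a fixed $P\subset\mathbb B$ there are a single $r$, with $1/r$ mild, and a random graph on $P$ of out-degree at most two with the following property. For each $q\in\mathbb B$ and $p\in P$, with probability $1-o(1)$, all $u\in P$ satisfy $h_q(u,A(q,p))\le\Gamma n^\rho$, where $\Gamma$ is mild.*

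Both proofs are in Appendix E.

**Remark 4.6.** Polynomial factors in $d$ and $1/\delta$ are necessary in Theorem 4.1. Take $P$ to be the $d$ standard basis vectors. Alternatively, take $\lfloor\delta^{-2}\rfloor$ points at mutual distances above $\delta$ in a ball of radius $2\delta$, in dimension $O(\log(1/\delta))$. In both cases $A(q,q)=\{q\}$ for $q\in P$. On any graph, a path of length at most $|P|$ that first meets $q$ at its end has at most $O(1)$ times its probability under the unbiased walk. Averaging over $q\in P$, the chance of a hit within $T$ steps is $O(T/|P|)$. So some query needs $\Omega(|P|)$ steps.

## 5 Conclusion

On a suitable sparse graph over the data, the softmax walk has the query exponent of near-linear-space hashing, and the graph supports fast deletions without tombstones. Our constants grow exponentially in $r^2$, so the limit $r\to\infty$, where the walk only compares distances, remains open. It also remains open to handle adaptively chosen updates and to reduce the overhead to a practical size.

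# Appendix

**Roadmap.** Appendix A lists the inequalities we use. Appendix B constructs filters, and Appendix C shows how the walk evaluates them. Appendix D proves Theorem 4.1, and Appendix E proves its two variants.

## A More Preliminaries

Besides Markov's inequality, we use the following standard facts.

- **Ville.** A nonnegative martingale $(X_j)$ satisfies $\Pr[\max_jX_j\ge a]\le\mathbb E[X_0]/a$.
- **Hoeffding.** The average of $T$ independent variables in $[-1,1]$ exceeds its mean by $a$ with probability at most $e^{-Ta^2/2}$. The same holds for the lower tail.
- **Chernoff.** A binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

## B Filters by Localization

We prove Lemma 4.2.

**The process.** Give each point a private coordinate: let $\tilde x=(x,\sigma e_x)\in\mathbb R^{d+|S|}$ and $\tilde y=(y,0)$. Set
$$\gamma=\frac{\eta}{5\sqrt d},\qquad m=\Big\lceil\frac{9\ell}{\alpha(1-\alpha)\gamma^2\sigma^2}\Big\rceil.$$
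Each $x\in S$ has a weight $L_x$, initially $1$. The point is *active* while $L_x<e^\ell$ and *frozen* afterwards. Step $j=1,\dots,m$ is as follows.

1. Let $Z_j=|S|^{-1}\sum_{x\text{ active}}L_x$. If $Z_j<\eta/2$, stop and set $z_j=\dots=z_m=0$.
2. Let $\nu_j$ be the distribution on active points proportional to $L_x$. Let $a_j=\mathbb E_{\nu_j}\tilde x$ and $V_j=\mathbb E_{\nu_j}\|\tilde x-a_j\|^2$.
3. Draw $\xi_j$ uniformly from $\{\pm1\}^{d+|S|}$. Multiply each active $L_x$ by $1+\gamma\langle\xi_j,\tilde x-a_j\rangle$, and set $z_j(y)=\alpha\gamma\langle\xi_j,\tilde y-a_j\rangle$.

A step takes $O(d|S|)$ time. Both $\tilde x-a_j$ and $\tilde y-a_j$ have $\ell_1$ norm at most $5\sqrt d$, so all multipliers lie in $[1-\eta,1+\eta]$ and the stated bounds on $z_j$ hold. Each $L_x$ is a positive martingale, and so is $Y_j=\prod_{i\le j}(1+z_i(y))$. By the choice of $a_j$, the sum $\sum_xL_x$ always equals $|S|$. Hence at most $e^{-\ell}|S|$ points freeze.

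Let $T_x$ be the number of steps that update $L_x$. Define
$$\mathrm{cost}(x)=\frac{\gamma^2}2\sum_{j\le T_x}\Big((1-\alpha)\|\tilde x-a_j\|^2+\alpha(1-\alpha)V_j\Big),$$
$$C=\{x\text{ frozen}:\mathrm{cost}(x)\le(1+4\eta)\rho\ell\}.$$

**The size of $C$.** Let $\Pr_x$ be the law whose density with respect to $\Pr$ is the final value of $L_x$. Under $\Pr_x$, at a step $j\le T_x$, the vector $\xi_j$ has conditional density $1+z$, where $z=\gamma\langle\xi_j,\tilde x-a_j\rangle$. Since $(1+z)\ln(1+z)\ge z+z^2/(2(1+\eta))$ and $\ln L_x\le\ell+\eta$,
$$\mathbb E_x\Big[\frac{\gamma^2}2\sum_{j\le T_x}\|\tilde x-a_j\|^2\Big]\le(1+\eta)\,\mathbb E_x[\ln L_x]\le(1+2\eta)\ell.$$

Now choose $x$ uniformly from $S$ and run the process under $\Pr_x$. The sums $\sum_{j\le T_x}\|\tilde x-a_j\|^2$ and $\sum_{j\le T_x}V_j$ have the same expectation, namely $\mathbb E\sum_jZ_jV_j$, summed over executed steps. Since $(1-\alpha)+\alpha(1-\alpha)=\rho$, the expected cost is at most $(1+2\eta)\rho\ell$. There are three ways to have $x\notin C$.

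- The cost exceeds $(1+4\eta)\rho\ell$. This has probability at most $(1+2\eta)/(1+4\eta)\le1-\eta$.
- The process stops early with $x$ active. This has probability at most $\eta/2$, because the normalized active weight is then below $\eta/2$.
- The point $x$ is updated in all $m$ steps. In an executed step each atom of $\nu_j$ has mass at most $2e^\ell/(\eta|S|)\le1/2$. The private coordinates then give $V_j\ge\sigma^2/2$. So the cost exceeds $2\ell$, and this case is contained in the first.

Thus $x\in C$ with probability at least $\eta/2$. As $L_x\le2e^\ell$, we get $\mathbb E|C|\ge\frac\eta4e^{-\ell}|S|$ under the original law. Since $|C|\le e^{-\ell}|S|$, property (a) holds with probability at least $\eta/8$.

We repeat the process until (a) holds. This multiplies the probability of any event by at most $8/\eta$. Part (b) follows from Ville's inequality for $Y_j$. For (c), it suffices to prove the bound $2e^{-\ell-1/\eta}$ for a single run.

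**Close pairs.** Let $X$ be the set of at most $\tau|S|$ points in the hypothesis of (c). By Ville's inequality, $|S|^{-1}\sum_{x\in X}L_x$ stays below $\tau e^{\ell+1/\eta}$, except with probability $e^{-\ell-1/\eta}$. Outside that event, every executed step has
$$\nu_j(X)\le2\tau e^{\ell+1/\eta}/\eta\le\sigma^2/(18c^2).$$
Points $x\notin X$ satisfy $\|\tilde y-\tilde x\|^2\ge c^2\|\tilde y-\tilde p\|^2+\sigma^2$, and the right side is at most $18c^2$. Therefore
$$\|\tilde y-a_j\|^2+V_j=\mathbb E_{\nu_j}\|\tilde y-\tilde x\|^2\ge c^2\|\tilde y-\tilde p\|^2.$$
Put $g_j=\tilde p-a_j-\alpha(\tilde y-a_j)$. Using $(1-\alpha)c^2=1$,
$$\begin{aligned}\|g_j\|^2&=(1-\alpha)\|\tilde p-a_j\|^2-\alpha(1-\alpha)\|\tilde y-a_j\|^2+\alpha\|\tilde y-\tilde p\|^2\\&\le(1-\alpha)\|\tilde p-a_j\|^2+\alpha(1-\alpha)V_j.\end{aligned}$$
So outside the exceptional event,
$$G:=\frac{\gamma^2}2\sum_{j\le T_p}\|g_j\|^2\le\mathrm{cost}(p).\tag{1}$$

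It remains to compare $L_p$ with $Y$. At a step $j\le T_p$, write $z=\gamma\langle\xi_j,\tilde p-a_j\rangle$, $z'=z_j(y)$ and $w=(z-z')/(1+z')$. Then $|w|\le3\eta$, and Taylor's theorem gives
$$(1+w)^{1+\eta}\le1+(1+\eta)w+\frac{\eta(1+\eta)}{2(1-3\eta)}w^2.$$
Given the past, $z$ and $z'$ have mean zero and $\mathbb E(z-z')^2=\gamma^2\|g_j\|^2$. Hence, conditionally on the past,
$$\mathbb E_p\Big[\Big(\frac{1+z}{1+z'}\Big)^\eta\Big]=\mathbb E\big[(1+z')(1+w)^{1+\eta}\big]\le\exp\Big(\eta(1+6\eta)\frac{\gamma^2}2\|g_j\|^2\Big).$$
It follows that $F=(L_p/Y_{T_p})^\eta e^{-\eta(1+6\eta)G}$ has $\mathbb E_p[F]\le1$. Since $L_p\ge e^\ell$ when $p\in C$,
$$\Pr[p\in C,\ F\ge e^{1/\eta}]\le e^{-\ell}\,{\Pr}_p[F\ge e^{1/\eta}]\le e^{-\ell-1/\eta}.$$
If $p\in C$, $F<e^{1/\eta}$ and (1) holds, then
$$\varphi(y)\ge\ln Y_{T_p}\ge\ell-(1+6\eta)(1+4\eta)\rho\ell-\eta^{-2}\ge t,$$
because $\eta^{-2}=\eta\ell$. This proves (c). ∎

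## C Evaluating a Filter by Walking

Throughout this section, labels are independent uniform points of $S^\circ$, and probabilities are over both the gadget and the walk.

**Lemma C.1** (Probe). *For $\varepsilon\in(0,1/2)$ there is a random gadget of size $\mathrm{poly}(1/\varepsilon)$ with a distinguished vertex and exits HIT and MISS. Given that the distinguished label is $v\in\mathbb B$,*
$$\big|\Pr[\mathrm{MISS}\mid v]-b_q-\beta\|q-v\|^2\big|\le\beta\varepsilon.$$
*Here $b_q$ does not depend on $v$, and $\beta\in[1/\mathrm{poly}(1/\varepsilon),1]$ depends on neither $q$ nor $v$.*

*Proof.* Draw $U$ uniformly from $[-b,b]$ and build $k=\lceil Ne^U\rceil$ stages, with $b$ and $N$ chosen below. A stage is a hub whose out-neighbors are the distinguished vertex and $N$ new relay vertices. The relays lead to the next hub, or to MISS after the last stage. The distinguished vertex leads to HIT.

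Let $f(x)=r^2\|q-x\|^2$, let $Z=\mathbb E_{w\in S^\circ}e^{-f(w)}$, and put $a=f(v)+\ln Z$, so $|a|\le4r^2$. All weights lie in $[1/R,1]$. The average relay weight in a stage therefore differs from $Z$ by $O(N^{-1/2})$ in expectation. So a stage ends in HIT with probability $s=e^{-a}N^{-1}(1+O(N^{-1/2}))$. The stages are independent given $v$, and $xe^{-x}$ is bounded on $x\ge0$, so
$$\Pr[\mathrm{MISS}\mid v,U]=(1-s)^k=\exp(-e^{U-a})+O(N^{-1/2}).$$

The derivative in $a$ of $\int_{-b}^b\exp(-e^{U-a})\,dU$ is
$$\exp(-e^{-b-a})-\exp(-e^{b-a})=1-O(e^{-b}).$$
Thus $\Pr[\mathrm{MISS}\mid v]$ equals $f(v)/(2b)$ plus a term independent of $v$, up to an error $O(e^{-b}/b+N^{-1/2})$. Take $\beta=r^2/(2b)$, $b=\ln(1/\varepsilon)+O(1)$ and $N=O(b^2/\varepsilon^2)$, with large enough constants. ∎

**Lemma C.2** (Linear test). *Let $H$ be defined by any eigenvalue threshold $\lambda\le1$, and let $\omega,\zeta'\in(0,1/2)$. There is $\theta=1/\mathrm{poly}(1/(\lambda\omega))$ such that the following holds when $|S^\circ|\ge(1-\theta)|S|$. For $\|g\|\le1$ and $s\in\mathbb R$, there is a random gadget of size $\mathrm{poly}(1/(\lambda\omega),\ln(1/\zeta'))$ that decides whether $\langle g,q'\rangle\ge s$. It errs with probability at most $\zeta'$ on each $q\in\mathbb B$ with $|\langle g,q'\rangle-s|\ge\omega$.*

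*Proof.* Let $\Pi$ be the orthogonal projection onto $H-o$. Let $\Sigma^\dagger$ invert $\Sigma$ on the range of $\Pi$ and vanish on its complement. Define
$$\psi(v)=-\tfrac\lambda2\langle\Sigma^\dagger g,v-o\rangle\in[-1,1].$$
For $v$ uniform in $S$, we have $\mathbb E\psi(v)=0$ and
$$\mathbb E\big[\psi(v)\|q-v\|^2\big]=\lambda\langle\Pi g,q\rangle+\mathbb E\big[\psi(v)\|v\|^2\big]=\lambda\langle g,q'\rangle+s_0.$$
The number $s_0$ does not depend on $q$ and is computed when the node is built.

Take a probe with $\varepsilon=\lambda\omega/4$, and attach to it a random sign of conditional mean $\psi(v)$. Its *increment* $I$ is this sign on MISS and $0$ on HIT. The function $\psi(v)(b_q+\beta\|q-v\|^2)$ is bounded by $2$, so its averages over $S$ and $S^\circ$ differ by at most $4\theta$. The unknown $b_q$ cancels in the average over $S$. For $\theta\le\beta\lambda\omega/16$ we get
$$\big|\mathbb E[I]-\beta(\lambda\langle g,q'\rangle+s_0)\big|\le\beta\varepsilon+4\theta\le\beta\lambda\omega/2.$$

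For all integers $0\le j<T$ and $|k|\le j$, place an independent signed probe at position $(j,k)$. Wire its exits to position $(j+1,k+I)$. Start at $(0,0)$, and at $(T,k)$ answer yes if $k\ge T\beta(\lambda s+s_0)$.

No probe is entered twice, so the $T$ increments are independent and identically distributed. By Hoeffding's inequality the error probability is at most $\exp(-T(\beta\lambda\omega)^2/8)$. Choose $T$ to make this at most $\zeta'$. ∎

**Proof of Lemma 4.3.** Let $\omega=1/(5m)$. Consider the following program with one register, initially $0$. For $i=1,\dots,m$:

1. Test whether $z_i(q')\ge k\omega$, for the integers $|k|\le\lceil\eta/\omega\rceil+1$ in increasing order.
2. At the first negative answer, add $\ln(1+k\omega)$, rounded to a multiple of $\omega$, to the register. If there is no negative answer, exit at NO.
3. If the register is at least $t-1$, exit at YES.

After the last round, exit at NO.

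If no test errs in the sense of Lemma C.2, then $|k\omega-z_i(q')|\le2\omega$ in every round. Each summand is then correct to within $5\omega$, so the register is always within $1$ of the true partial sum, and the exit is as required.

The program has $O(m^4)$ states $(i,k,\text{register})$ and no cycles. Give each state its own gadget from Lemma C.2, with $\zeta'$ equal to $\zeta$ divided by the number of states. Decrease $\theta$ to $\tau/4$ if necessary. All sizes are mild. ∎

## D Hitting Times and Updates

We prove Theorem 4.1. In this section $\Gamma_1,\Gamma_2,\dots$ denote mild quantities.

### D.1 Size and Update Time

Apart from leaf vertices, a module vertex has at most one more out-edge than it has private relays. These vertices therefore contribute $O(|P|)$ edges in total. Each point lies in $K$ leaves, so the graph has $O(K|P|)$ edges. All out-degrees are mild, including the $O((K+B)\log n)$ edges of the source.

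Building a subtree on $S$ takes expected time $|S|\Gamma_1$. Block $i$ has at most $2^i$ points and is built at most once per $2^i$ insertions. A rebuild caused by deletions is charged to the more than $\theta|S|$ deletions from its top node. Each deletion is charged by at most $KD$ nodes, and it redraws at most $KD$ other modules.

By symmetry, an update changes the source with probability $O(1/|P|)$, and rewiring it costs $O(|P|)$. Suppose $|P|>B$. Each color has expected count at least $2M+80\ln n$ in $P$ and in the live set of each internal node. There are at most $KDn\cdot 2/B\le n$ internal nodes. By the Chernoff bound, a shortage of colors has probability at most $n^{-8}$. Switching to or from the cycle thus has mild expected cost. This proves parts 1 and 2.

If $|P|\le B$, part 3 is immediate for the cycle. Assume from now on that $|P|>B$.

### D.2 Good Trees

Fix a time. Whether a node is rebuilt depends on the updates and on its ancestors' filters, but not on its own filter. We may therefore expose a tree from the top. Given the history of a node's proper ancestors, its sets $S$ and $S^\circ$ are determined, and its current filter is a fresh sample from Lemma 4.2. The trees are independent of each other and of the colors.

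Fix $q\in Q$ and $p\in P$, and let
$$A_0=\{x\in P:\|q-x\|^2\le c^2\|q-p\|^2+\delta^2/4\}.$$
Call an internal node *open* if $\varphi(q')\ge t-2$, and *crowded* if $|S^\circ\cap A_0|\ge\tau|S|/4$. Let $S_*$ be the set of the first crowded node on the path of $p$, if there is one. A tree of the block of $p$ is *good for $(q,p)$* if:

- **(G1)** Every uncrowded node at which $p$ takes the accept edge has $\varphi(q')\ge t$.
- **(G2)** The path of $p$ has at most $W$ open nodes.
- **(G3)** If $S_*$ exists, at least half of the points of $S_*^\circ\cap A_0$ have at most $W$ open nodes on their paths from $S_*$ downward.

**Lemma D.1.** *A tree is good for $(q,p)$ with probability at least $1-4\eta$.*

*Proof.* Consider an uncrowded node with $p\in S'$. The vector $q-q'$ is orthogonal to $H$ and has norm at most $2$. So every $x\in S'$ satisfies
$$\big|\,\|q'-x\|^2-\|q-x\|^2+\|q-q'\|^2\,\big|\le4\kappa.$$
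For live $x\in S'\setminus A_0$ this gives
$$\|q'-x\|^2-c^2\|q'-p\|^2\ge\delta^2/4-8c^2\kappa\ge c^2\sigma^2.$$
The other points of $S'$ number at most $(\tau/4+\theta)|S|\le\tau|S'|$. Hence Lemma 4.2(c) applies with $y=q'$. Summing over the path, (G1) fails with probability at most
$$16D\eta^{-1}e^{-\ell-1/\eta}=O(\eta^{-6}e^{-1/\eta})\le\eta.$$

By Lemma 4.2(b), the path of a fixed point has at most $D\pi\le\eta W$ open nodes in expectation. So (G2) fails with probability at most $\eta$. The same bound holds for each point of $S_*^\circ\cap A_0$, conditionally on everything above $S_*$. A second use of Markov's inequality shows that (G3) fails with probability at most $2\eta$. ∎

Since $4\eta\le1/2$, except with probability $n|Q|2^{-K}\le n^{-2}$ every pair $(q,p)\in Q\times P$ has a good tree.

### D.3 Reliable Modules

Call a module *reliable for $q$* if, with its vertices and edges fixed, the walk violates the conclusion of Lemma 4.3 with probability at most $1/(4D)$.

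Condition on the trees, and on a given node having enough points of its color. By symmetry of the colors, its $M$-tuple is uniform among tuples of distinct points of $S^\circ$. This is the law of independent labels conditioned on being distinct. That event has probability at least $1/2$, since $|S^\circ|\ge M^2$.

By Lemma 4.3 and Markov's inequality, the module is unreliable for $q$ with probability at most $8D\zeta=2^{-K}$. A union bound over modules and $q\in Q$ gives $n^{-2}$.

So with probability at least $1-1/n$ there is no shortage of colors, all modules are reliable for all $q\in Q$, and every pair has a good tree. Fix such a graph.

### D.4 One Descent

A *descent to $x$* starts at the source, follows the path of $x$ in some tree, and moves from the leaf vertex to $x$. Descents to different points are disjoint events. If the tree of $p$ is a single leaf, the source moves to $p$ with inverse-mild probability, which suffices below. Otherwise, take a tree that is good for $(q,p)$.

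By reliability and the sizes of the coins, the walk takes the accept edge of a node with probability

- at least $1/(5R^2D)$ and at most $1/(4W)$, at every node;
- at least $1/(10R^2W)$, if $\varphi(q')\ge t$;
- at most $1/(2D)$, if the node is not open.

Let $x$ be $p$ or one of the points in (G3). Its path has at most $2W$ open nodes. So the probabilities of its reject edges multiply to at least
$$\Big(1-\frac1{4W}\Big)^{2W}\Big(1-\frac1{2D}\Big)^D\ge\frac14.$$

Suppose the path has $a\le1/\eta$ accept edges, of which $a'\le\ell^{-1}\ln|S_*|$ lie below $S_*$. If there is no crowded node, read $|S_*|=1$ and $a'=0$. Above $S_*$ the path agrees with that of $p$, so (G1) applies there. The probabilities of the accept edges therefore multiply to at least $(10R^2W)^{-(a-a')}(5R^2D)^{-a'}$.

Now $W=O(\eta^{-7}e^{(\rho+12\eta)\ell})$ and $D=O(\eta^{-5}e^\ell)$. The factors $e^{12\eta\ell a}$ and $O(\eta^{-7})^a$ are mild. The first and last moves each have inverse-mild probability. Hence
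$$\Pr[\text{descent to }x]\ge\Gamma_2^{-1}e^{-\rho\ell a-(1-\rho)\ell a'}\ge\Gamma_2^{-1}n^{-\rho}|S_*|^{-(1-\rho)}.\tag{2}$$

For $x=p$, use $|S_*|\le4|A_0|/\tau$. For the set $A_0$, sum (2) over the at least $\tau|S_*|/8$ points in (G3), or use $x=p$ if no node is crowded. This gives
$$\Pr[\text{descent to }p]\ge\frac1{\Gamma_3n^\rho|A_0|^{1-\rho}},\qquad\Pr[\text{descent into }A_0]\ge\frac1{\Gamma_3n^\rho}.\tag{3}$$

### D.5 All Queries and All Starts

Let $\bar q\in\mathbb B$ be arbitrary, and choose $q\in Q$ within $\varepsilon_0$ of it. Then $A_0\subseteq A(\bar q,p)$. Replacing $q$ by $\bar q$ changes each transition probability by a factor of at most $e^{4r^2\varepsilon_0}$. A descent has at most $n+1$ steps, so (3) holds for the walk of $\bar q$ up to a constant factor.

From any vertex, the walk reaches the source or a leaf vertex within $DM+1$ steps. From a leaf vertex it moves to the source with probability at least $1/(R(B+1))$. So the expected time to reach the source, or to return to it, is at most a mild $\Gamma_4$.

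Excursions from the source are independent and identically distributed. If one excursion visits $X$ with probability $s$, Wald's identity gives $h_{\bar q}(u,X)\le\Gamma_4(1+1/s)$ for every $u$. Together with (3), this proves part 3. ∎

## E Missing Proofs

### E.1 Proof of Theorem 4.4

We first guide the walk to a grid cell of the right size, and run the previous construction inside it.

**Construction.** Let $\Lambda=(d\ln n\ln\Delta)^2$ and $s_i=8\Lambda2^{-i}$ for $0\le i\le J=\lceil\log_2(8c'\Delta)\rceil$. For each $j\le J$, a block has $K$ independent trees of *scale $j$*. Each tree starts from the cube $v+[-1-s_0,-1+s_0]^d\supset\mathbb B$, with $v$ uniform in $[0,s_0]^d$. Its *locating nodes* halve the current box one coordinate at a time, passing through grid cells of side $s_0,s_1,\dots,s_j$.

Let $D'=d(J+1)+\lceil\ln n\rceil$, $\ell'=\sqrt{\ln n\ln D'}$ and $\kappa'=1/(16\sqrt d\Lambda)$. Consider a locating node whose cut belongs to the grid of side $s_i$. Rescale the ball of radius $2\sqrt d\,s_i$ about the center of its box to $\mathbb B$. Choose $r_u$ in its module to equal $1$ in these units.

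Define $H$ with eigenvalue threshold $\kappa'^2e^{-\ell'}/d$. At most an $e^{-\ell'}$ fraction of $S$ lies farther than $\kappa'$ from $H$. These points go to a third child with the same box, and the rest are split by the cut. A path thus has at most $\ln n/\ell'$ edges to third children and at most $D'$ locating nodes.

The module first uses a coin with $r_u=0$ to move to the third child with probability $1/D'$. Otherwise it uses Lemma C.2, with tolerance $\kappa'$, to find the side of $q'$. Call it reliable if its test errs with probability at most $1/(4D')$.

In a cell of side $s_j$, rescale in the same way and continue with the tree of Section 4, using $r=1$ and $\delta=\min\{1,c'-c\}/(32\sqrt d\Lambda)$. Any node with at most $B$ points is a leaf. The source and the leaf vertices have $r_u=0$.

Take $\varepsilon_0=(n\Delta)^{-3}$, so $K=O(d\log(n\Delta))$. Colors also record the scale, and the depth bound is $D+D'$. Adjust $\zeta,\theta,M,B$ to these values. Since $e^{\ell'}=n^{o(1)}$, all module sizes and $1/\theta$ are $n^{o(1)}$, and Sections D.1 and D.3 apply as before.

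**Analysis.** Fix $q\in Q$ and $p\in P$. Put $\varrho=\max\{\|q-p\|,1/(4c'\Delta)\}$, and choose $j$ with $4\Lambda\varrho\le s_j<8\Lambda\varrho$. Consider a tree of scale $j$. With probability at least $1-2d(J+1)/\Lambda=1-o(1)$, the point $p$ is at distance at least $s_i/\Lambda$ from every cut of the grid of side $s_i$, for all $i\le j$. Assume this holds.

At each node on the path of $p$, the rescaled query lies in $\mathbb B$. If $p$ does not go to the third child of a locating node, then in the original units
$$\|q'-p\|\le\|q-p\|+\frac{s_i}{8\Lambda}\le\frac{3s_i}{8\Lambda}.$$
So $q'$ is on the side of $p$ by more than the tolerance $s_i/(8\Lambda)$. The walk follows the locating part of the path with probability at least $\Omega(1)\cdot D'^{-\ln n/\ell'}=n^{-o(1)}$.

Lemma D.1 applies to the tree below. Each tree of scale $j$ therefore succeeds with probability at least $1/2$, and the union bound gives (3) with $\Gamma_3=n^{o(1)}$.

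Here $A_0$ lies within distance $c\|q-p\|+(c'-c)\varrho/2$ of $q$. If $\varrho>\|q-p\|$, the separation of the data forces $A_0=\{p\}$. Otherwise the slack $(c'-c)\varrho/2$ exceeds $(1+c')\varepsilon_0$. In both cases $A_0\subseteq A(\bar q,p)$ for all $\bar q$ within $\varepsilon_0$ of $q$.

Since $r_u=O(\Delta)$, passing from $q$ to $\bar q$ changes the probability of a descent by at most a constant factor. The return time bound in Section D.5 uses only acyclicity of the modules and the moves from leaf vertices, which are now uniform. This completes the proof. ∎

### E.2 Proof of Theorem 4.5

If $|P|\le B$, use a cycle. Otherwise build one tree on $P$, and let the entry of its top module be the source. Let $\varepsilon=\lambda\omega/4$ be the probe accuracy required in Appendix C. Take $r^2=\min\{\sqrt\varepsilon/3,\,1/\ln n\}$ and $R=2$. We replace the three kinds of vertices of large out-degree.

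**Probes.** Use one hub with out-neighbors $v$ and $w$, leading to HIT and MISS. Then
$$\Pr[\mathrm{MISS}\mid v,w]=\tfrac12+\tfrac12\tanh\Big(\tfrac{r^2}2\big(\|q-v\|^2-\|q-w\|^2\big)\Big).$$
Since $|\tanh x-x|\le|x|^3/3$, averaging over $w$ gives the inequality of Lemma C.1 with $\beta=r^2/4$ and error at most $\frac43r^6\le\beta\varepsilon$. As $1/\beta$ is mild, the rest of Appendix C is unchanged.

**Coins.** Round $N$ up to a power of two and replace the hub by a complete binary tree. Its depth is $O(\ell)$, so each outcome has probability within a factor $\exp(O(r^2\ell))\le2$ of uniform. In Section D.4 the upper bounds on accept probabilities still hold, and the lower bounds lose a factor of at most two.

**Leaves.** From a leaf vertex, run a directed path through the points of the leaf that belong to no module, and end it at the source. The walk now returns to the source within $DM+B+1$ steps from anywhere.

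With probability $1-o(1)$, the tree is good for $(q,p)$ and its modules are reliable for $q$. Then (2) bounds the probability of reaching the leaf of $x$, and the walk goes on to visit $x$ if it belongs to no module.

The point $p$ belongs to a module with probability at most $DM/B=o(1)$. This settles the case with no crowded node. Otherwise, the modules of the ancestors of $S_*$ use at most $DM$ of its points, and those of its own subtree use at most $DM|S_*|/B$. The total is at most $\tau|S_*|/16$. So at least $\tau|S_*|/16$ of the points in (G3) lie on leaf paths.

A leaf holds at most $B$ points, so summing (2) over the leaves of these points loses only a further factor $B$. An excursion therefore visits $A_0\subseteq A(q,p)$ with probability at least $n^{-\rho}$ divided by a mild factor. Wald's identity finishes the proof. ∎
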